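\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\lm}{{\triangleright}}
\newcommand{\rmk}{{\triangleleft}}
\DeclareMathOperator{\rk}{rank}

\begin{document}

\title{Networks with Prescribed $(r,l)$ Fractional Linear Solutions and Unbounded Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Rai showed that linear codes may achieve a rate $k/n$ on a network only at a large multiple of the pair $(k,n)$. This paper asks what the whole set of achievable pairs can be. Let $L(r)$ be the least $l$ for which a network has an $(r,l)$ fractional linear solution. Then $L$ is nondecreasing, subadditive and of linear growth, and $L(r)+L(s)-L(r+s)=O(s)$. We prove a partial converse. Suppose that a function with these properties is computable in time polynomial in $\log r$, and that the bound $O(s)$ holds with a saving of $2^{(\log\log s)^3}=s^{o(1)}$. Then there is a network which, over every finite field, has an $(r,l)$ fractional linear solution if and only if $l\ge L(r)$. For example, the condition can be $l\ge r+\sqrt r$ or $l\ge\pi r$. The block length that linear codes need to come within $\varepsilon$ of the linear capacity of a fixed network can grow as $\varepsilon^{-\mu}$ for any rational $\mu>1$, or faster than every power of $1/\varepsilon$.
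\end{abstract}

\section{Introduction}
Network coding allows the nodes of a network to combine the symbols that they receive \cite{acly}. For multicast, linear combinations over a large enough field reach the min-cut bound \cite{lyc}. For general demands, what linear codes can do depends on how many symbols are coded together.

In an $(r,l)$ fractional linear network code, each message has $r$ symbols and each edge carries $l$ symbols. Given $k,n$ and $m\ge2$, Das and Rai \cite{source} constructed a network on which $(mk,mn)$ is achievable while no smaller multiple of $(k,n)$ is. The achievable rates therefore do not determine the achievable pairs. The pairs are described by the function $L_\N(r)$, the least $l$ for which the network $\N$ has an $(r,l)$ solution. If $\alpha=\lim L_\N(r)/r$, then $1/\alpha$ is the linear capacity, and the \emph{redundancy} $L_\N(r)-\alpha r$ is the price of a finite block length.

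In this paper we ask which functions occur as $L_\N$. Such a function is nondecreasing, grows linearly, and satisfies
\[
0\le L(r)+L(s)-L(r+s)=O(s).
\]
We show that a function with these properties does occur, exactly and over all finite fields at once, under two further assumptions. It should be computable in time polynomial in $\log r$, and $O(s)$ should be replaced by $O(s/2^{(\log\log s)^3})$. The slope $\alpha$ need not be rational, and the redundancy may be as large as $r^{1-o(1)}$. In particular, there is no universal power law for the approach to linear capacity. We do not claim that the two assumptions are necessary, and our lower bounds concern linear codes only.

The main difficulty is slack. Networks can be made to encode matrix equations, but the known encodings need tight edges. When the redundancy is unbounded, a code may use its spare symbols to violate each equation by a matrix of unbounded rank. We construct one finite system of equations in which an error of rank $e$ saves only $O(e)$ symbols, at every block length. We then build a network in which such an error costs more than it saves.

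\subsection{Related Work}
The M-network \cite{medard} has a vector linear solution exactly in the even dimensions \cite{dfz07}. Das and Rai replaced the even numbers by the multiples of any $m$ \cite{das}, passed to arbitrary rational rates \cite{source}, and later studied how the dimension interacts with the characteristic \cite{das19}. Each of these results concerns pairs $(r,l)$ of one fixed ratio. The routing capacity is always rational and is attained \cite{cannons}, while the coding capacity need not be attained \cite{dfz06}. The linear capacity depends on the field only through its characteristic \cite{cz}. For the Shannon capacity of graphs, examples with unattained capacity and known finite-length behavior appear in \cite{shannon}. We know of no earlier network with unbounded redundancy for which $L_\N$ has been determined.

Polynomial equations were encoded in scalar linear network codes in \cite{dfz08}. Matrix equations are encoded in subspace arrangements by the von Staudt construction \cite{kpy}, which we use. K\"uhne and Yashfe \cite{ky} used an approximate form of it to show that almost multilinear representability is undecidable. An undecidable threshold problem for index coding is given in \cite{bag}.

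Our proof also draws on stability in the rank metric. Finite-dimensional algebras are rank-stable \cite{bbg}. We need explicit constants for algebras whose dimension is exponential in the number of generators. The corresponding question for the Hilbert--Schmidt norm is studied in \cite{cvy}. Claim~\ref{c:comm} below is a version, with a linear bound, of a lemma of Kazhdan and Polishchuk \cite{kp}, and its passage from subspaces to operators is theirs. Claim~\ref{c:finite} adapts the embedding of Turing machines in finitely presented semigroups \cite{birget} and the Hankel construction \cite{fliess}. Turing machines were used to prescribe the dimensions of kernels in \cite{grabowski}.

\subsection{Organization of the paper}
Section~\ref{s:pre} gives the definitions. Section~\ref{s:main} states a key result on matrix equations (Theorem~\ref{t:key}), constructs the network, and derives the main result (Theorem~\ref{t:main}) and its corollaries. Theorem~\ref{t:key} is proved in Section~\ref{s:proof}. Section~\ref{s:end} discusses what remains open.

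\section{Preliminaries}\label{s:pre}
A network is a finite directed acyclic graph. Each source generates one message, and each terminal demands some of the messages. In an $(r,l)$ fractional linear network code over a field $\F$, the messages are arbitrary vectors in $\F^r$. Each edge carries a vector in $\F^l$ which is a linear function of the inputs of its tail. The code is an $(r,l)$ \emph{solution} if every terminal can compute its demands linearly. The \emph{linear capacity} is the supremum of $r/l$ over all solutions. We identify the content of an edge with the span of the linear forms that it carries. Logarithms are to base $2$.

A \emph{system} $\cS$ is a finite list of equations between formulas. The formulas are built from noncommuting unknowns, $0$ and $I$ by addition, subtraction and multiplication. The size $|\cS|$ is their total length. The system is \emph{constant-free} if $I$ does not occur. An \emph{assignment of order} $d\ge0$ gives a $d\times d$ matrix to each unknown. Its \emph{error} is the largest rank of the difference between the two sides of an equation. It is \emph{exact} if its error is zero.

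Two matrices are \emph{$\delta$-close} if their difference has rank at most $\delta$. If every unknown is replaced by a $\delta$-close matrix, then a formula of length $s$ changes by rank at most $s\delta$. To \emph{pad} an assignment is to add zero rows and columns to all its matrices. For a constant-free system, padding does not change the error.

An equation is \emph{atomic} if it reads $x=y+z$ or $x=yz$, where $x,y,z$ are unknowns or $I$. Giving each subformula its own unknown turns $\cS$ into an atomic system of size $O(|\cS|)$. Here $x=y-z$ is written as $y=x+z$, and $x=0$ as $x=x+x$. Exact assignments extend to the new system. An assignment with error $e$ for the new system has error $O(|\cS|e)$ for $\cS$.

\section{Fractional Linear Network Code Solutions}\label{s:main}
Consider a network $\N$ which has at least one demand, and in which every demanded source has a path to the terminal that demands it. Fix a field. Routing shows that $L_\N(r)$ is finite, and $\N$ has an $(r,l)$ solution exactly when $l\ge L_\N(r)$.

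\begin{lemma}\label{l:nec}
The function $L=L_\N$ is nondecreasing, $\inf_r L(r)/r>0$, and
\[
0\le L(r)+L(s)-L(r+s)\le L(1)\,s.
\]
\end{lemma}
\begin{proof}
Setting message symbols to zero gives monotonicity. Running two codes side by side gives subadditivity. A terminal with $d$ incoming edges forces $r\le dL(r)$. Finally, $L(r)\le L(r+s)$ and $L(s)\le sL(1)$.
\end{proof}

Put $\omega(1)=1$ and $\omega(s)=2^{(\log\log s)^3}$ for $s\ge2$. A function $L$ from positive integers to positive integers is \emph{admissible} if it satisfies the following conditions.
\begin{itemize}
\item[(A1)] $L$ is nondecreasing and subadditive, and $\alpha=\inf_r L(r)/r$ is positive.
\item[(A2)] $L(r)$ is computable in time polynomial in $\log r$.
\item[(A3)] There is an integer $C$ such that, for all $r,s\ge1$,
\[
L(r)+L(s)-L(r+s)\le Cs/\omega(s).
\]
\end{itemize}
We set $L(0)=0$.

A \emph{weighted system} is a system $\cS$ with three distinguished unknowns $P_1,P_2,P_3$ and integer pairs $(a_t,b_t)$ for $0\le t\le m$. We require $m\ge3$, $a_t\ge0$, $a_0\ge1$ and $b_t\ge1$. Fix $\gamma>0$. For an integer $e\ge0$, call $(r,l)$ \emph{$e$-feasible} if there are integers $z_0,\dots,z_m\ge0$ and an assignment of order $z_0$ with error at most $e$ such that
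\begin{gather}
\rk P_t\le z_t+e\qquad(t=1,2,3),\label{e:f1}\\
r\le\sum_t a_tz_t-\frac{\gamma a_0e}{|\cS|^2},\qquad l\ge\sum_t b_tz_t.\label{e:f2}
\end{gather}

\begin{theorem}\label{t:key}
For every admissible $L$ and every $\gamma>0$, there is a weighted system such that the following hold over every field and for all $r,l\ge1$.
\begin{itemize}
\item[(a)] If $l\ge L(r)$, then $(r,l)$ is $0$-feasible.
\item[(b)] If $(r,l)$ is $e$-feasible for some $e$, then $l\ge L(r)$.
\end{itemize}
\end{theorem}
The proof is given in Section~\ref{s:proof}.

We convert a weighted system into a network in two steps. A \emph{typed problem} has finitely many messages, links and terminals. Each link has a type $t\in\{0,\dots,m\}$ and may read a specified set of messages. Each terminal receives some links and demands one message. An $(r;z)$ solution is a linear solution in which messages have $r$ symbols and links of type $t$ carry $z_t$ symbols.

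\begin{lemma}\label{l:typed}
For every typed problem and all positive integers $b_0,\dots,b_m$, there is a network with the following property over every field. It has an $(r,l)$ solution if and only if the typed problem has an $(r;z)$ solution for some $z$ with $\sum_t b_tz_t\le l$.
\end{lemma}
\begin{proof}
By adding unused links, we may assume that every type occurs. Let $b=\sum_t b_t$, and let $Q$ be $b$ times the number of links. Put $M=b^2(Q+1)+1$, and take $(m+1)M+1$ disjoint copies of the problem. A \emph{bundle} is a set of $b$ links from distinct copies, $b_t$ of which have type $t$.

For each bundle $\beta$, the network has an edge $(u_\beta,v_\beta)$. The source of every message read by a link of $\beta$ is joined to $u_\beta$. Next, take a terminal of one copy, and choose a bundle $\beta_f\ni f$ for each link $f$ that it receives. For every such terminal and every such choice, the network has a terminal which is fed by the nodes $v_{\beta_f}$ and has the same demand.

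Given an $(r;z)$ solution with $\sum_t b_tz_t\le l$, let $(u_\beta,v_\beta)$ carry all the links of $\beta$. Each source sends its additive contribution to $u_\beta$. This is an $(r,l)$ solution.

Conversely, take an $(r,l)$ solution. Let $H_\beta$ be the content of $(u_\beta,v_\beta)$. For $f\in\beta$, let $H_{\beta,f}$ consist of the forms in $H_\beta$ that involve only the copy containing $f$. These forms involve only messages read by $f$, and
\begin{equation}\label{e:bundle}
\textstyle\sum_{f\in\beta}\dim H_{\beta,f}\le l.
\end{equation}
Define $x_f=\max_D\min_\beta\dim H_{\beta,f}$. Here $D$ ranges over sets of at most $Q$ copies other than that of $f$, and $\beta$ ranges over the bundles that contain $f$ and avoid $D$. Let $D_f$ attain the maximum. Let $z_t(k)$ be the largest $x_f$ among the links of type $t$ in copy $k$. Let $J_t$ be a set of $M$ copies with the largest values of $z_t(\cdot)$. Fix a copy $k$ outside $\bigcup_t J_t$, and put $z_t=z_t(k)$.

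For each $t$, draw $b_t$ copies from $J_t$, uniformly and independently. In each, select a link $f$ of type $t$ with the largest $x_f$. Given one draw, the probability that another draw hits the same copy or a copy in $D_f$ is at most $(Q+1)/M<b^{-2}$. Some outcome is therefore a bundle $\beta$ which avoids $D_f$ for every $f\in\beta$. Each of its links $f$ of type $t$ has $\dim H_{\beta,f}\ge x_f\ge z_t$. By \eqref{e:bundle}, $\sum_t b_tz_t\le l$.

Now go through the links $f$ of copy $k$. By the definition of $x_f$, we can choose bundles $\beta_f\ni f$ with $\dim H_{\beta_f,f}\le x_f$ so that no two of them share a copy other than $k$. Suppose that a sum $\sum_f h_f$ with $h_f\in H_{\beta_f}$ involves only copy $k$. The other copies cannot cancel, so $h_f\in H_{\beta_f,f}$ for every $f$. Hence the spaces $H_{\beta_f,f}$ form an $(r;z)$ solution.
\end{proof}

\begin{lemma}\label{l:net}
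There is an absolute constant $\gamma>0$ such that every weighted system has a network with the following properties over every field. If $(r,l)$ is $0$-feasible, then the network has an $(r,l)$ solution. If the network has an $(r,l)$ solution, then $(r,l)$ is $e$-feasible for some $e$.
\end{lemma}
\begin{proof}
Make the system atomic, and add the equations $x=xI$ and $x=Ix$ for each unknown $x$ and for $x=I$.

\emph{Subspaces.} We introduce symbols for subspaces. Those of type $0$ are $A_1,A_2,A_3$, the symbols $[x]_{12},[x]_{23},[x]_{13}$ for each unknown $x$ and for $x=I$, and one symbol $\Sigma$ for each additive equation. There is also a symbol $R_t$ of type $t$ for $t=1,2,3$. We impose the following containments.
\begin{enumerate}
\item $[x]_{pq}\subset A_p+A_q$, $\;A_p\subset[x]_{pq}+A_q$, and $A_q\subset[I]_{pq}+A_p$.
\item For $x=yz$: $\;[x]_{13}\subset[z]_{12}+[y]_{23}$.
\item For $x=y+z$: $\;\Sigma\subset[y]_{12}+A_3$, $\;\Sigma\subset[z]_{13}+A_2$, and $[x]_{13}\subset\Sigma+[I]_{23}$.
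\item $[P_t]_{12}\subset A_1+R_t$.
\end{enumerate}
Let $\iota_1,\iota_2,\iota_3$ be the coordinate inclusions of $\F^d$ in $\F^{3d}$. An exact assignment of order $d$ satisfies the containments with $A_p=\iota_p\F^d$, $R_t=\iota_2P_t\F^d$, and
\[
[x]_{pq}=(\iota_p-\iota_qx)\F^d,\quad \Sigma=(\iota_1-\iota_2y-\iota_3z)\F^d.
\]

Conversely, suppose that the symbols are subspaces of a space $F_1\oplus F_2\oplus F_3$, and that those of type $t$ have dimension at most $z_t$. Suppose that $\dim(A_p\cap F_p)\ge z_0-\delta$, and that each containment holds for a subspace of codimension at most $\delta$ in its left side. In the rest of this paragraph, all statements hold up to $O(\delta)$ dimensions. After enlarging $F_p$ if necessary, we may take $A_p$ to be a $z_0$-dimensional subspace of $F_p$. By 1), $[x]_{pq}$ lies in $A_p\oplus A_q$ and projects onto $A_p$. As its dimension is at most $z_0$, it is the graph of a map $-x_{pq}:A_p\to A_q$. Also by 1), the maps $I_{pq}$ can be taken invertible. Identify the three spaces $A_p$ through $I_{12}$ and $I_{23}$. Then 2) gives $x_{13}=y_{23}z_{12}$. In particular $x_{12}=x_{13}=x_{23}$. The first two parts of 3) put $\Sigma$ inside $\{(v,-yv,-zv)\}$, so the third gives $x=y+z$. Reducing 4) modulo $A_1$ gives $\rk P_t\le z_t$.

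Thus such subspaces give an assignment of order $z_0$ for $\cS$ which has error at most $e$ and satisfies \eqref{e:f1}, where $e=O(|\cS|\delta)$.

\emph{Cells.} A \emph{cell} involves three base messages, and one mask message for each symbol $\Lambda$ of type $0$. Such a symbol has two links of type $0$. The link $f_\Lambda$ reads the mask of $\Lambda$ and the base messages, and the link $g_\Lambda$ reads only the mask. The symbol $R_t$ has one link $f_{R_t}$, which has type $t$ and reads the base messages.

A \emph{test} is a set of links together with a target message. For $p=1,2,3$, one test consists of the links of $A_p$, and its target is the $p$th base message. For each containment $\Lambda\subset\Lambda'+\Lambda''$, one test consists of $f_\Lambda$ and all links of $\Lambda'$ and $\Lambda''$, and its target is the mask of $\Lambda$. There are $O(|\cS|)$ tests. In each test exactly one link reads the target, and that link has type $0$.

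\emph{The typed problem.} Take a grid of side $a_0$ with one coordinate direction for each message of a cell. The messages of the typed problem are the axis-parallel lines. Place a cell at each grid point, using the lines through that point as its messages. Give every message $a_t$ private links of type $t$ for each $t\ge1$. Take a test, and a line in the direction of its target. One terminal demands this line, and receives its private links and the links of the test from all $a_0$ cells on it. Apply Lemma~\ref{l:typed} to this problem.

Suppose that $(r,l)$ is $0$-feasible. Extend each message by zeros and cut it into $a_t$ pieces of length $z_t$ for each $t$. The pieces with $t\ge1$ use the private links. Each cell on the line handles one piece of type $0$. Regard the subspaces of the exact assignment as spaces of forms in the three base pieces. The link $f_\Lambda$ carries a basis of $\Lambda$, added to the mask piece if there is one, and $g_\Lambda$ carries the mask piece. Every test then yields its target piece, so we have an $(r;z)$ solution.

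Conversely, take an $(r;z)$ solution with $\sum_t b_tz_t\le l$, and put $\Delta=\sum_t a_tz_t-r$. In a given cell, consider the forms which can be computed from the links of a test and involve only its target. They form a space of dimension at most $z_0$. Call the shortfall the \emph{deficit}. Distinct cells on a line share no other message, so they cannot help each other to cancel other messages. Hence the deficits of a test along a line in its target direction sum to at most $\Delta$. Averaging over the grid, we find a cell in which all deficits are at most $\delta=O(|\cS|\Delta/a_0)$.

In this cell, let $F_p$ be the space of forms in the $p$th base message. Interpret $\Lambda$ as the projection of the content of $f_\Lambda$ to $F_1\oplus F_2\oplus F_3$. The first three tests give $\dim(A_p\cap F_p)\ge z_0-\delta$. The test of $\Lambda\subset\Lambda'+\Lambda''$ shows that at least $z_0-\delta$ independent forms of $f_\Lambda$ project into $\Lambda'+\Lambda''$. So the first part of the proof applies, with $e=O(|\cS|^2\Delta/a_0)$. This gives \eqref{e:f2} for a small enough absolute constant $\gamma$.
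\end{proof}

The main result follows.

\begin{theorem}\label{t:main}
For every function $L$ satisfying (A1)--(A3), there is a network such that, over every finite field and for all positive integers $r$ and $l$, it has an $(r,l)$ fractional linear solution if and only if $l\ge L(r)$.
\end{theorem}
\begin{proof}
Take $\gamma$ from Lemma~\ref{l:net}, and apply that lemma to the weighted system of Theorem~\ref{t:key}.
\end{proof}

To recover the theorem of \cite{source}, let $L(r)=nr/k$ when $mk$ divides $r$, and let $L(r)=\lfloor nr/k\rfloor+1$ otherwise.

For further examples, take $L(r)=\lceil\alpha r+\psi(r)\rceil$, where $\alpha>0$ and $\psi$ is nonnegative, nondecreasing and concave on $[0,\infty)$. Then (A1) holds and $L(r)+L(s)-L(r+s)\le\psi(s)+2$. So (A3) holds whenever $\psi(s)=O(s/\omega(s))$.

\begin{corollary}\label{c:power}
For every rational $\eta$ with $0<\eta<1$, there is a network which has an $(r,l)$ solution if and only if $l\ge r+r^\eta$. Its linear capacity is $1$, and the least $l$ that allows a linear code of rate at least $1-\varepsilon$ is $\Theta(\varepsilon^{-1/(1-\eta)})$.
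\end{corollary}
For $\eta=1/2$ and $k<n$, this network has a $(wk,wn)$ solution exactly when $w\ge k/(n-k)^2$. At the rate $m/(m+1)$, the least multiple is thus $m$. One network shows the phenomenon of \cite{source} for every $m$.

\begin{corollary}
There is a network of linear capacity $1$ on which, for $\varepsilon<1/2$, every $(r,l)$ solution of rate at least $1-\varepsilon$ has
\[
\log\log l\ge\bigl(\log\tfrac1{2\varepsilon}\bigr)^{1/3}-2.
\]
\end{corollary}
\begin{proof}
Take $\alpha=1$ and $\psi(r)=\min_{k\ge1}\bigl(2^{2^k}+2^{-(k+2)^3}r\bigr)$. Only values $k\le\log\log(r+4)$ matter, so (A2) holds. The choice $k=\lfloor\log\log r\rfloor-1$ gives $\psi(r)=O(r/\omega(r))$. A rate of at least $1-\varepsilon$ forces $\psi(r)\le2\varepsilon r$. The minimizing $k$ then satisfies $(k+2)^3\ge\log\frac1{2\varepsilon}$ and $2^{2^k}\le r\le l$.
\end{proof}

\begin{corollary}
There is a network which has an $(r,l)$ solution if and only if $l\ge\pi r$.
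\end{corollary}
\begin{proof}
Mahler \cite{mahler} proved that $|\pi-p/q|>q^{-42}$ for all integers $p$ and $q\ge2$. So $O(\log r)$ digits of $\pi$ determine $\lceil\pi r\rceil$, and (A2) holds.
\end{proof}

\section{Proof of Theorem~\ref{t:key}}\label{s:proof}
An exact assignment will describe a binary tree. Its root is the pair $(r,L(r))$, and each pair is split into two nearly equal halves. The weights count the leaves. Each node is stored in a matrix block whose order is almost proportional to its size. Forging a node then requires an error of large rank, while (A3) ensures that a forged node gains little.

We first construct the blocks and show how to enforce infinitely many equations by finitely many. We then define the weighted system and prove (a) and (b). Implied constants may depend on $L$ and $\gamma$, but on nothing else.

\subsection{Storing a label}
Take an integer $\nu\ge1$ and a Boolean circuit of NAND gates with an accepting wire. The associated \emph{register system} has an unknown $U$, an unknown $Z_w$ for each wire $w$, and unknowns $E^k_{pq}$ for $1\le k\le\nu$ and $p,q\in\{0,1\}$. The four unknowns $E^k_{pq}$ with the same $k$ form a \emph{group}. Each other unknown is a group by itself. The equations are as follows.
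\begin{itemize}
\item[(R1)] $U^2=U$ and $Z_w^2=Z_w$. The product $E^k_{pq}E^k_{p'q'}$ is $E^k_{pq'}$ if $q=p'$, and is $0$ otherwise. Unknowns in different groups commute.
\item[(R2)] $E^k_{00}+E^k_{11}=U$ and $UZ_w=Z_w$. Each gate gives $Z_w=U-Z_{w'}Z_{w''}$. The accepting wire has $Z_w=U$.
\end{itemize}
Each accepted input has a \emph{standard block}, which is an exact assignment on $(\F^2)^{\otimes\nu}$. In it $U=I$, the $E^k_{pq}$ are the matrix units of the $k$th factor, and $Z_w$ is $0$ or $I$ according to the value of $w$.

In this subsection $\F$ is algebraically closed. An \emph{exact family} is a collection of groups of operators on a space $V$ that satisfies (R1). An exact family of $n$ groups makes $V$ a module over a tensor product of $n$ algebras, each equal to $M_2(\F)\oplus\F$ or $\F\oplus\F$. This tensor product is a direct sum of matrix algebras.

\begin{claim}\label{c:comm}
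Suppose that $\rk(Yx-xY)\le\delta$ for every member $x$ of an exact family of $n$ groups. Then $Y$ is $8n\delta$-close to an operator that commutes with the family. This also holds over every extension field of $\F$.
\end{claim}
\begin{proof}
Fix a nontrivial finite subgroup of $\F^\times$. In each of the $n$ algebras, the monomial matrices with nonzero entries in this subgroup form a finite group that spans the algebra. Let $G$ be the product of these finite groups. Then $\rk(Yg-gY)\le4n\delta$ for all $g\in G$.

For subspaces of $V\oplus V$, put
\[
d(\Gamma',\Gamma)=2\dim(\Gamma'+\Gamma)-\dim\Gamma'-\dim\Gamma.
\]
Let $\Gamma$ be the graph of $Y$, so that $d(\Gamma,g\Gamma)\le8n\delta$. The function $\Gamma'\mapsto\sum_{g}d(\Gamma',g\Gamma)$ is submodular and $G$-invariant. Its minimizers are therefore closed under sums, and the largest minimizer $\Gamma_0$ is $G$-invariant. All terms of the sum at $\Gamma_0$ are equal. Comparison with $\Gamma'=\Gamma$ gives $d(\Gamma_0,\Gamma)\le8n\delta$.

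By semisimplicity, $\Gamma_0\cap(0\oplus V)$ has an invariant complement $\Gamma_1$ in $\Gamma_0$, and $\Gamma_1$ extends to the graph of an operator $Y'$ that commutes with $G$. The space $\Gamma_0\cap(0\oplus V)$ meets $\Gamma$ trivially, so its dimension is at most $\dim\Gamma_0-\dim(\Gamma_0\cap\Gamma)$. Hence $\dim(\Gamma_1\cap\Gamma)\ge\dim\Gamma-d(\Gamma_0,\Gamma)$, and $\rk(Y-Y')\le8n\delta$.
\end{proof}

\begin{claim}\label{c:merge}
Take two exact families on $V$, with at most $n$ groups each. Suppose that all commutators between them have rank at most $\delta$. After padding, their union is $O(n^2\delta)$-close to an exact family.
\end{claim}
\begin{proof}
Let $\mathcal A$ and $\mathcal B$ be the two algebras, and let $x_0=1,x_1,x_2,\dots$ be a basis of $\mathcal A$. Put $X=\sum_i t_ix_i$, acting on $V$ over the field $\F(t_0,t_1,\dots)$ of rational functions. By Claim~\ref{c:comm}, each member of the second family is $O(n\delta)$-close to an operator that commutes with $\mathcal A$. So its commutator with $X$ has rank $O(n\delta)$. A second use of Claim~\ref{c:comm} gives $X=Y+R$, where $Y$ commutes with $\mathcal B$ and $\rho=\rk R=O(n^2\delta)$.

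Differentiation with respect to $t_i$ gives $x_i=\partial_iY+\partial_iR$, and $\partial_iY$ commutes with $\mathcal B$. If $Rv=0$ and $\xi R=0$, then $\xi(\partial_iR)v=-\xi R\,\partial_iv=0$. Choose bases of the right and left kernels of $R$. Substitute values in $\F$ for the $t_i$ so that all entries are defined and these bases stay independent. We obtain subspaces $K\subset V$ and $J\subset V^*$ of codimension $\rho$, and a linear map $\phi$ from $\mathcal A$ to the commutant of $\mathcal B$, with
\begin{equation}\label{e:corner}
\xi xv=\xi\phi(x)v\qquad(\xi\in J,\ x\in\mathcal A,\ v\in K).
\end{equation}
We may set $\phi(1)=I$. By \eqref{e:corner}, $x$ and $\phi(x)$ are $2\rho$-close.

Write $V=\bigoplus_\chi\F^{n_\chi}\otimes V_\chi$, where the $\F^{n_\chi}$ are the simple $\mathcal B$-modules. The map $\phi$ acts on the factors $V_\chi$. Choosing bases of the $\F^{n_\chi}$ gives $V=V_1\oplus V_2\oplus\cdots$, where each $V_\chi$ occurs $n_\chi$ times and $\phi=\phi_1\oplus\phi_2\oplus\cdots$.

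Let $K_{\le k}=K\cap(V_1\oplus\dots\oplus V_k)$, and let $K_k$ be its projection to $V_k$. Let $J_{\ge k}$ consist of the elements of $J$ that vanish on $V_1,\dots,V_{k-1}$, and let $J_k$ be its restriction to $V_k$. The codimensions of the $K_k$ sum to $\rho$, and so do those of the $J_k$. Define the $\mathcal A$-modules
\[
M_k=\mathcal AK_{\le k}/\mathcal AK_{\le k-1}.
\]
Their dimensions sum to at most $\dim V$. By \eqref{e:corner}, $J_{\ge k}$ vanishes on $\mathcal AK_{\le k-1}$. So there are induced maps $K_k\to M_k$ and $J_k\to M_k^*$. For $\xi\in J_k$ and $v\in K_k$, the value of $\xi xv$ in $M_k$ is $\xi\phi_k(x)v$.

Choose $K_k'\subset K_k$ and $J_k'\subset J_k$ in perfect duality, of the largest possible dimension. Let $V_k'$ and $M_k'$ be the annihilators of $J_k'$ in $V_k$ and $M_k$. Then
\[
V_k=K_k'\oplus V_k',\qquad M_k=K_k'\oplus M_k'.
\]
The operator $\phi_k(x)$ and the action of $x$ on $M_k$ have the same $K_k'$ corner. Put $\delta_k=\dim V_k'+\dim M_k'$. Extended by zero to $K_k'\oplus V_k'\oplus M_k'$, the two operators are $2\delta_k$-close. This includes the case $x=1$. Moreover,
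\[
\textstyle\sum_k\dim M_k'\le\sum_k\dim V_k'\le2\rho.
\]

For each $\chi$, let $k(\chi)$ be an occurrence of $V_\chi$ with the least $\delta_k$. Then $\sum_\chi n_\chi\delta_{k(\chi)}\le4\rho$. The algebras $\mathcal A$ and $\mathcal B$ act on $\bigoplus_\chi\F^{n_\chi}\otimes M_{k(\chi)}$ and commute there. After extension by zero, these actions are $10\rho$-close to the given ones.
\end{proof}

\begin{claim}\label{c:stable}
Consider an assignment with error at most $e$ for a register system with $n$ groups. After padding, it is $2^{O(\log^2n)}e$-close to an exact assignment which, in some basis, is a direct sum of standard blocks and a zero block.
\end{claim}
\begin{proof}
First consider one group. Let $K$ be the common kernel of the errors in its at most $16$ equations of (R1). The space $K+\sum_x xK$, with $x$ running over the group, is invariant. The equations hold on it by the associativity of their multiplication table. Setting the group to zero on a complement changes it by rank at most $16e$.

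For $n$ groups, make each half exact and apply Claim~\ref{c:merge}. If $\sigma(n)e$ bounds the total change, then $\sigma(n)=O(n^2)\,\sigma(\lceil n/2\rceil)$. Hence $\sigma(n)=2^{O(\log^2n)}$.

Now (R1) holds, and the space is a direct sum of simple modules. Each of the $O(n)$ equations of (R2) involves only central elements and has error $O(\sigma(n)e)$. So the simple summands that violate (R2) have total dimension $O(n\sigma(n)e)$. Replace them by zero blocks. Every remaining summand is zero if $U=0$ on it, and is a standard block if $U=I$ on it.
\end{proof}

\begin{claim}\label{c:match}
Let $D_0,\dots,D_n$ and $D_0',\dots,D_n'$ be two lists of commuting idempotents, with $n\ge1$. For $p\in\{0,1\}^n$, let $\mu_p$ be the dimension of the space on which $D_0=1$ and $D_k=p_k$ for all $k\ge1$. Define $\mu_p'$ likewise. Suppose that matrices $S$ and $S'$ satisfy
\begin{equation}\label{e:match}
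D_kS=SD_k'\ \ (0\le k\le n),\quad SS'=D_0,\quad S'S=D_0'
\end{equation}
up to rank $\delta$. Then $\sum_p|\mu_p-\mu_p'|=O(n\delta)$.
\end{claim}
\begin{proof}
Apply Claim~\ref{c:comm} on the direct sum of the two spaces. It shows that $S$ is $O(n\delta)$-close to some $S_0$ with $D_kS_0=S_0D_k'$ for all $k$. The rank of $D_0S_0=S_0D_0'$ is at most $\sum_p\min(\mu_p,\mu_p')$. Multiplication by $S'$ on the right shows that this rank is at least $\sum_p\mu_p-O(n\delta)$. Multiplication on the left shows that it is at least $\sum_p\mu_p'-O(n\delta)$. Add the two inequalities.
\end{proof}

\subsection{Passing to a finite system}
A \emph{staged system} is a sequence of constant-free systems $\mathcal T_i$, $i\ge2$, with two properties. Every unknown has a \emph{stage}, and $\mathcal T_i$ involves only unknowns of stages $i$ and $i+1$. Also, $\mathcal T_i$ can be printed from $i$ in workspace $O(\log i)$, with names of length $O(\log i)$ that show the stages.

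\begin{claim}\label{c:finite}
For every staged system, there are a finite constant-free system $\mathcal U$ and a constant $k_0$ with the following properties. Each unknown $x$ of stage $i$ has a word $\hat x$ of length $O(\log i)$ in the unknowns of $\mathcal U$, and over every field:
\begin{itemize}
\item[(i)] If an assignment has error at most $e$ for $\mathcal U$, then the matrices $\hat x$ have error at most $i^{k_0}e$ for $\mathcal T_i$.
\item[(ii)] Suppose that an assignment of order $d$ is exact for all $\mathcal T_i$. Suppose that its matrices of stage $i$ have rank at most $\rho_i$, where $\rho_i=0$ for large $i$. Then, for every order at least $d+\sum_i i^{k_0}\rho_i$, there is an exact assignment for $\mathcal U$ in which $\hat x=x\oplus0$.
\end{itemize}
\end{claim}
\begin{proof}
We may make each $\mathcal T_i$ atomic. This takes logarithmic space. It multiplies errors by $i^{O(1)}$, and the new unknowns have rank at most $i^{O(1)}(\rho_i+\rho_{i+1})$ in (ii). Each equation now reads $w_1=w_2+w_3$, where each $w_p$ is $0$, an unknown, or a product of two unknowns. Code an equation by $i$ and its position in $\mathcal T_i$.

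Write a configuration of a deterministic one-tape Turing machine as a word $\lm u\rmk$. Here $\lm$ and $\rmk$ are end markers, and $u$ consists of tape letters and exactly one state letter. A step rewrites a factor containing the state letter, by one of finitely many rules. Cells may be added but are never removed.

Let $\bar x$ be the name of an unknown $x$ of stage $i$, filled out to length $k_1\lceil\log i\rceil$ for a large constant $k_1$. We use a machine with states $q_1,q_2,q_3$ and halting states $q_0,q_R,q_\times$. Suppose that $v$ codes an equation of $\mathcal T_i$. Started in $\lm q_pv\rmk$, the machine halts within $i^{O(1)}$ steps in
\[
\lm q_R\bar x\rmk\ \text{ if } w_p=x,\qquad \lm\bar yq_\times\bar z\rmk\ \text{ if } w_p=yz.
\]
If $w_p=0$, or if $v$ is not a code, it halts in state $q_0$. Such a machine exists, because the final word is longer than the workspace when $k_1$ is large. Add a state $q_L$, with the rules $aq_L\to q_La$ for all tape letters $a$, and $\lm q_L\to\lm q_R$.

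The unknowns of $\mathcal U$ are the letters, including the markers. Its equations are the rules, together with
\[
q_0=0,\qquad q_\times=q_L\rmk\lm q_R,\qquad \lm q_1=\lm q_2+\lm q_3.
\]
Put $\hat x=\lm q_R\bar x\rmk$. One use of an equation inside a word changes its value by rank at most $e$. So $\lm q_pv\rmk$ is $i^{O(1)}e$-close to $\hat x$, $\hat y\hat z$ or $0$, as appropriate. The last equation then gives (i).

For (ii), define a matrix $\phi(u)$ for each word $u$ without markers. If $\lm u\rmk$ is a configuration that leads to $\lm q_R\bar x\rmk$, put $\phi(u)=x$. If it leads to $\lm\bar yq_\times\bar z\rmk$, put $\phi(u)=yz$. Otherwise put $\phi(u)=0$. The rules preserve $\phi$, and for all $u,w$,
\begin{gather*}
\phi(uq_0w)=0,\qquad \phi(uq_\times w)=\phi(uq_L)\phi(q_Rw),\\
\phi(q_1w)=\phi(q_2w)+\phi(q_3w).
\end{gather*}
Let $\mathcal E$ be the span of the functions $\varphi_{w,v}:u\mapsto\phi(uw)v$, where $v\in\F^d$. A letter $a$ other than a marker acts on $\mathcal E$ by $(a\varphi)(u)=\varphi(ua)$. Let $\rmk$ send $v$ to $\varphi_{\emptyset,v}$, and let $\lm$ send $\varphi$ to $\varphi(\emptyset)$, where $\emptyset$ is the empty word. Extend these maps by zero to $\F^d\oplus\mathcal E$. By the identities above, this assignment is exact and $\hat x=x\oplus0$.

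The dimension of $\mathcal E$ is the rank of the block matrix $(\phi(uw))_{u,w}$, which is at most $\sum_u(|u|+1)\rk\phi(u)$. Suppose that $\phi(u)\ne0$, and let $i$ be the highest stage named in the final configuration. Then $\rk\phi(u)\le\rho_i$. Since cells are never removed, $|u|=O(\log i)$, and there are $i^{O(1)}$ such words. Hence $\dim\mathcal E\le\sum_i i^{O(1)}\rho_i$. Padding gives all larger orders.
\end{proof}

\subsection{The weighted system}
Applying (A3) to the multiples of $s$ and passing to the limit gives $\alpha s\le L(s)\le\alpha s+Cs/\omega(s)$. Another use of (A3) gives
\begin{equation}\label{e:reg}
|L(r+s)-L(r)-\alpha s|\le Cs/\omega(s)
\end{equation}
for all $r\ge0$ and $s\ge1$. Put
\[
h_i=\lfloor\log i\rfloor,\quad \kappa_i=2^{h_i^2},\quad \theta_i=(4C+L(1)+1)2^{i-h_i^3}.
\]
The leaves of the tree will lie at a level $j$. For each $j$, put
\begin{gather*}
h=h_j,\quad \kappa=4\kappa_j,\quad T=2^{\lfloor j/3\rfloor},\quad W=2^{\lfloor h^3/2\rfloor},\\
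b_0=L(T)-2T/W,\qquad b_2=2\kappa T/W.
\end{gather*}
For $i\ge j$, define $\nu_i$ by $2^{\nu_i}=2^i/(T\kappa_i)$. For large $j$ these are all positive integers, and $\omega(T)\ge2^{(h-2)^3}\ge CW$. Therefore
\begin{equation}\label{e:b0}
T/W\le\alpha T-b_0\le2T/W.
\end{equation}

A \emph{label of level $i$} is a pair $(n,c)$ of nonnegative integers, marked as a root or a non-root, with
\[
2^i\le n\le2^{i+1},\qquad |c-L(n)|\le\theta_i.
\]
A root must have $c=L(n)$. The \emph{children} of a label are the pairs $(\lfloor n/2\rfloor,\lfloor c/2\rfloor)$ and $(\lceil n/2\rceil,\lceil c/2\rceil)$. Labels of level $i$, and children of labels of level $i+1$, are written with $2i$ bits for each coordinate.

A label of level $j$ has \emph{digits} $y_0,\dots,y_3$, defined by
\begin{equation}\label{e:digits}
\begin{aligned}
n&=T\kappa y_0+y_1,\\
c&=b_0\kappa y_0+L(1)y_1+b_2y_2+y_3,
\end{aligned}
\end{equation}
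with $0\le y_1<T\kappa$ and $0\le y_3<b_2$. We have
\[
b_2y_2+y_3=(\alpha-b_0/T)n+O(\theta_j+T\kappa).
\]
By \eqref{e:b0}, this lies between $0$ and $3n/W$ for large $j$. It follows that $0\le y_2\le\frac34\,2^{\nu_j}$. Also $y_0\le\frac12\,2^{\nu_j}$, and $y_1,y_3<T\kappa<2^{\nu_j}$ for large $j$. So all four digits have $\nu_j$ bits. Fix $j_0$ such that everything said so far holds for $j\ge j_0$.

For each pair $j_0\le j\le i$, we introduce separate unknowns of stage $i$ and the following equations.

\emph{1) Storage.} Take a circuit which accepts exactly the labels of level $i$. It also computes their children if $i>j$, and their digits if $i=j$. Impose the register system of this circuit, with $\nu=\nu_i$.

\emph{2) Matching.} At level $i$, let $Z_*$ be the wire that marks non-roots, and let $Z_1,\dots,Z_{4i}$ be the bits of $(n,c)$. Form the list $(Z_*,Z_*Z_1,\dots,Z_*Z_{4i})$. Let $(D_0,\dots,D_{4i})$ be the direct sum of two copies of this list. At level $i+1$, each of the two children gives a list consisting of $U$ and the $4i$ bits of that child. Let $(D_0',\dots,D_{4i}')$ be the direct sum of $\kappa_{i+1}/\kappa_i$ copies of each of these two lists. Impose \eqref{e:match}, where $S$ and $S'$ are block matrices of new unknowns. Note that $\kappa_{i+1}/\kappa_i\le(i+1)^2$ and
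\begin{equation}\label{e:mult}
2\cdot2^{\nu_i}=(\kappa_{i+1}/\kappa_i)\,2^{\nu_{i+1}}.
\end{equation}

\emph{3) Output.} Let $i=j$ and $\nu=\nu_j$. Let $Z_{t,k}$ be the wire for the coefficient of $2^k$ in $y_t$. For $t=0,\dots,3$, introduce an unknown $Y_t$ and impose
\[
Y_t=\sum_{k=0}^{\nu-1}Z_{t,k}\,E^1_{00}\cdots E^{\nu-k-1}_{00}E^{\nu-k}_{11}.
\]
On a standard block, the right side is an idempotent of rank $y_t$.

Let $\mathcal T_i$ consist of these equations for all $j$ with $j_0\le j\le i$. Polynomial-time functions have polynomial-size circuits that can be printed in logarithmic space \cite[Ch.~6]{ab}. So, by (A2), the $\mathcal T_i$ form a staged system. Let $\mathcal U$ and $k_0$ be given by Claim~\ref{c:finite}. They do not depend on $j$.

Now fix a large $j$. The system $\cS$ consists of $\mathcal U$, the equations $P_t=\hat Y_t$ for $t=0,\dots,3$, and
\begin{equation}\label{e:dim}
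GG'=I,\qquad G'G=\operatorname{diag}(P_0,\dots,P_0).
\end{equation}
Here $G$ is a row and $G'$ is a column of $\kappa$ new unknowns. Thus $|\cS|=2^{O(h^2)}$. The weights for $t=0,1,2,3$ are
\[
(T,b_0),\qquad(1,L(1)),\qquad(0,b_2),\qquad(0,1).
\]
The remaining weights are the pairs $(n,L(n))$ for $1\le n<2^j$.

\subsection{Proof of part (a)}
If $r<2^j$, use the weight $(r,L(r))$ once and take $z_0=0$.

Otherwise, start with the root $(r,L(r))$ at level $\lfloor\log r\rfloor$, and take children repeatedly down to level $j$. A descendant $(n,c)$ at depth $k$ has $|n-r/2^k|<1$ and $|c-L(r)/2^k|<1$. If it lies at level $i$, then $2^i\le n\le2^{i+1}$, and \eqref{e:reg} gives
\[
|c-L(n)|\le1+\alpha+2C\,2^{i+1-h_i^3}\le\theta_i.
\]
So it is a label, and we mark it as a non-root.

At each level, take the direct sum of the standard blocks of its labels, and pad all levels to a common order. Set all unused unknowns to zero. By \eqref{e:mult}, the diagonal lists $(D_k)$ and $(D_k')$ have the same multiplicities. Hence \eqref{e:match} holds for a partial permutation matrix $S$ and its transpose. Define the $Y_t$ by the output equations. The resulting assignment is exact for every $\mathcal T_i$.

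Level $i$ has at most $r/2^i$ labels, so its matrices have rank at most $r/(T\kappa_i)$. The order required by Claim~\ref{c:finite}(ii) is at most
\[
\frac rT\Bigl(\frac1{\kappa_j}+\sum_{i\ge j}\frac{i^{k_0}}{\kappa_i}\Bigr)\le\frac r{2T}
\]
for large $j$. Put $z_0=\kappa\sum y_0$ and $z_t=\sum y_t$ for $t=1,2,3$, where the sums run over the leaves. Let all other $z_t$ be zero. Each leaf has $y_1\le n/2$, so $z_0\ge r/(2T)$. We therefore get an exact assignment of order $z_0$ for $\mathcal U$, in which $P_t=\hat Y_t$ is an idempotent of rank $\sum y_t$.

The matrix $\operatorname{diag}(P_0,\dots,P_0)$ is an idempotent of rank $z_0$, so \eqref{e:dim} has a solution. By \eqref{e:digits}, $\sum_t a_tz_t=r$ and $\sum_t b_tz_t=L(r)$. This proves (a).

\subsection{Proof of part (b)}
Let $(r,l)$ be $e$-feasible. Ranks do not change under field extension, so we may assume that $\F$ is algebraically closed.

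By Claim~\ref{c:finite}(i), the equations of each level $i\ge j$ hold with error $i^{O(1)}e$. The register system of level $i$ has $i^{O(1)}$ groups. By Claim~\ref{c:stable}, its matrices are $2^{O(h_i^2)}e$-close to a direct sum of standard blocks and a zero block. Fix such a direct sum for each $i$, and let $\X_i$ be its multiset of labels. The rank of $U$ gives $2^{\nu_i}|\X_i|\le z_0+2^{O(h_i^2)}e$. So $\X_i$ is empty for all large $i$.

For a finite multiset $\X$ of pairs $(n,c)$, put
\[
\Psi(\X)=L\bigl(\textstyle\sum n\bigr)-\sum c.
\]

\begin{claim}\label{c:psi}
If $j$ is large, then $\Psi(\X_j)\le Te/W$.
\end{claim}
\begin{proof}
The direct sums at levels $i$ and $i+1$ satisfy the matching equations up to rank $2^{O(h_i^2)}e$. By Claim~\ref{c:match} and \eqref{e:mult}, the non-roots of $\X_i$ are obtained from the children of $\X_{i+1}$ by at most $2^{O(h_i^2)}e/2^{\nu_i}$ insertions and deletions.

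Each inserted or deleted pair has $2^i\le n\le2^{i+1}$ and $|c-\alpha n|=O(\theta_i)$. By \eqref{e:reg}, it changes $\Psi$ by $O(\theta_i)$. Passing to children does not change $\Psi$. Adding a root does not increase $\Psi$, because $L$ is subadditive. Hence
\begin{align*}
\Psi(\X_i)-\Psi(\X_{i+1})&\le2^{O(h_i^2)}\,e\,\theta_i/2^{\nu_i}\\
&\le Te\,2^{O(h_i^2)-h_i^3}.
\end{align*}
Sum over $i\ge j$. Each value $k$ of $h_i$ occurs at most $2^k$ times. So the total is at most $Te\,2^{O(h^2)-h^3}$, which is at most $Te/W$ for large $j$.
\end{proof}

Put $z_0^*=\kappa\sum y_0$ and $z_t^*=\sum y_t$ for $t=1,2,3$, where the sums run over $\X_j$. By \eqref{e:digits} and Claim~\ref{c:psi},
\begin{equation}\label{e:star}
L(Tz_0^*+z_1^*)\le\sum_{t=0}^3b_tz_t^*+\frac{Te}W.
\end{equation}
The output equations give $|\rk P_t-\sum y_t|\le2^{O(h^2)}e$. By \eqref{e:dim}, the rank of $G'G$ lies between $z_0-2e$ and $z_0$, and differs from $\kappa\rk P_0$ by at most $\kappa^2e$. Together with \eqref{e:f1}, this gives an integer $\delta\le2^{O(h^2)}e$ with
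\[
|z_0-z_0^*|\le\delta,\qquad z_t\ge z_t^*-\delta\quad(t=1,2,3).
\]

Let $r'=\sum_t a_tz_t$. Monotonicity and subadditivity give
\[
L(r')\le L(Tz_0+z_1^*)+L(1)(z_1-z_1^*+\delta)+\sum_{t>3}b_tz_t.
\]
The number $T|z_0-z_0^*|$ is either zero or at least $T$. So \eqref{e:reg}, \eqref{e:b0} and $\omega(T)\ge CW$ give
\[
L(Tz_0+z_1^*)\le L(Tz_0^*+z_1^*)+b_0(z_0-z_0^*)+\frac{3T\delta}W.
\]
Combine these two bounds with \eqref{e:star}. Since $b_2=2\kappa T/W$ and $\sum_t b_tz_t\le l$, we obtain
\begin{equation}\label{e:gain}
L(r')\le l+2^{O(h^2)}\,Te/W.
\end{equation}

If $e=0$, then $L(r)\le L(r')\le l$. If $e\ge1$, then \eqref{e:f2} gives $r'-r\ge2^{-O(h^2)}Te$, which tends to infinity with $j$. So, for large $j$, \eqref{e:reg} gives
\begin{equation}\label{e:loss}
L(r')-L(r)\ge\tfrac\alpha2(r'-r)\ge2^{-O(h^2)}Te.
\end{equation}
As $W=2^{\lfloor h^3/2\rfloor}$, the last term of \eqref{e:loss} exceeds the last term of \eqref{e:gain} for large $j$. Hence $L(r)\le l$.

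Every requirement on $j$ depends only on $L$ and $\gamma$. So a single choice of $j$ serves for all fields and all $r,l,e$. This proves Theorem~\ref{t:key}. \qed

\section{Conclusion}\label{s:end}
The least block length of a linear solution is always a nondecreasing subadditive function of the message length, with linear growth. We have shown that every such function which satisfies (A2) and (A3) is attained exactly by one network, over all finite fields. The redundancy can be unbounded and almost linear. The networks are very large, and we have not tried to make them small.

Condition (A3) differs from the necessary condition of Lemma~\ref{l:nec} by the factor $\omega(s)=s^{o(1)}$. We do not know whether it can be dropped. If it can, the theorem would apply to $L(r)=\lceil\min_k(\alpha_kr+2^k)\rceil$, where the $\alpha_k\in[1,2]$ are rationals that are computable in time polynomial in $k$ and decrease to an uncomputable limit. That would give a network whose linear capacity over a finite field is uncomputable.

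\end{document}
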